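# Mean Reversion Trading with Long Deadlines: An Area Law and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a system of trading deadlines is worth. A risk-neutral trader may make one round trip in a mean-reverting diffusion with affine drift and inaccessible boundaries. The pair (purchase time, sale time) must lie in a given compact Jordan-measurable set of positive area. Sequential deadlines, a common deadline and the chooser option are special cases. We study the limit in which this set is dilated. Suppose that both tails of the price are of Gumbel type with a common scale, as in the Ornstein-Uhlenbeck (OU) model. Then, up to an error negligible on that scale, the undiscounted value depends on the set only through its area, and the optimal trade times become uniformly distributed on it. We also cover suitably vanishing discount rates and nearly prohibitive transaction costs. Conversely, without discounting and with a fixed non-prohibitive cost, the tail condition is necessary even for the long-short value to depend asymptotically on its two deadlines through their product. In that setting, for the inhomogeneous geometric Brownian motion (IGBM) and for the Cox-Ingersoll-Ross (CIR) model under the strict Feller condition, the chooser value depends asymptotically on their sum.

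**JEL Classification:** C41, G11, G12

**MSC2020:** Primary 60G40, 91G15. Secondary 60G70, 60J60.

**Keywords:** mean reversion, sequential deadlines, optimal double stopping, chooser option, extreme values

## 1. Introduction

Positions in mean-reverting spreads are usually subject to time limits. Without them, optimal entry and exit levels can be found analytically (Leung and Li, 2015). Kitapbayev and Leung (2017) impose a common deadline on both trades. Kitapbayev and Leung (2018) introduce sequential deadlines: the trader may enter until time $T$, and then has a window of length $T'$ in which to exit. They treat the long-short and short-long strategies, as well as a chooser strategy in which the direction is selected at entry. Their numerical examples show that the value grows with both deadlines and that the chooser option carries a substantial premium.

Each of these arrangements leads to its own free-boundary problem, and it is not apparent how they compare. In this paper, we ask which feature of a deadline rule determines its value. Is time more useful before entry or after it? Which common deadline is as good as $(T,T')$? How much extra time is the chooser option worth?

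We describe a rule by the set $A$ of permitted pairs (purchase time, sale time), and dilate it by a factor $N\to\infty$. Consider the OU model with speed $\mu$, volatility $\sigma$, a fixed cost $c$ per trade and no discounting. For every compact $A$ with positive area and null boundary, the value is

$$
\frac{\sigma}{\sqrt{2\mu}}\left(2\sqrt\Lambda+\frac{\log(\Lambda/2\pi)-2+o(1)}{\sqrt\Lambda}\right)-2c,\qquad \Lambda=\log\big(\mu^2\,\mathrm{Area}(NA)\big).\tag{1.1}
$$

The shape of $A$ does not appear. To this accuracy, the two sequential deadlines are interchangeable, they are worth a common deadline of $\sqrt{2TT'}$, and the chooser option is worth a doubling of either one.

Theorem 4.1 proves this *area law* whenever the two tails of the price are of Gumbel type with a common scale. It allows small discount rates and large costs, and it gives the joint limit law of the times and prices of every asymptotically optimal strategy. For a fixed non-prohibitive cost and no discounting, Theorem 5.1 shows that the tail condition is also necessary, and Theorem 5.2 shows what replaces the area law when one tail dominates. As far as we know, these three theorems are new. They are limit theorems: we do not obtain rates of convergence or treat a fixed positive discount rate.

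The closest earlier work on the method is the extreme-value approach to stopping of discrete sequences. Kennedy and Kertz (1990, 1991) found the asymptotic values and stopping laws for i.i.d. rewards. Kühne and Rüschendorf (2000) developed a general Poisson approximation, which Faller and Rüschendorf (2013) extended to sums of several rewards collected before a common horizon. Gnedin (2026) revisits the uniform case. Our auxiliary Proposition 3.4 is a diffusion counterpart of the Kennedy-Kertz theorem. For extremes of diffusions, see Davis (1982).

It is also well known that Gumbel shocks or exponential intensities give logarithms of sums as value functions. This underlies dynamic logit models (Rust, 1987; Fosgerau et al., 2013) and the pricing formula of Gallego and van Ryzin (1994), and our lower bound uses the same algebra. Here that structure has to be derived from a continuous price path, against all stopping times and for a general set $A$. We do so with hitting-time martingales, and we do not use the free-boundary equations.

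## 2. Problem overview

As in Kitapbayev and Leung (2018), the price solves

$$
dX_t=\mu(\theta-X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x\in\mathcal I=(a,b),\tag{2.1}
$$

where $\mu>0$, $\theta\in\mathcal I$ and $-\infty\le a<b\le\infty$. Throughout, $\sigma$ is positive and locally Lipschitz on $\mathcal I$ with at most linear growth, and $X$ never reaches $a$ or $b$. We denote its generator by $\mathbb L_X$.

### 2.1. Deadline rules

A *deadline rule* is a compact set $A\subset[0,\infty)^2$ with area $|A|>0$ and $|\partial A|=0$. We call a sale a trade on side $+$ and a purchase a trade on side $-$. A *strategy* is a pair of stopping times $(\tau_-,\tau_+)$ such that, almost surely, either $(\tau_-,\tau_+)\in A$ or $\tau_-=\tau_+=\infty$. The second alternative is the option not to enter. For a discount rate $r\ge0$ and a cost $c\ge0$, the value of the rule is

$$
V(A)=\sup\mathsf E_x\big[e^{-r\tau_+}(X_{\tau_+}-c)-e^{-r\tau_-}(X_{\tau_-}+c)\,;\ \tau_+<\infty\big].\tag{2.2}
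$$

The long-short strategy with sequential deadlines corresponds to

$$
A^1=A^1_{T,T'}=\{(s,t):0\le s\le T,\ s\le t\le s+T'\}.
$$

The short-long strategy corresponds to its mirror image $A^2$ in the diagonal, and the chooser strategy to $A^0=A^1\cup A^2$. By the strong Markov property, $V(A^j)$ is the value $V^{j,E}(0,x)$ of Kitapbayev and Leung (2018).

We study $V(NA)$ as the real parameter $N$ tends to infinity. Equivalently, one may keep $A$ fixed and replace $(\mu,\sigma,r)$ by $(N\mu,\sqrt N\sigma,Nr)$.

### 2.2. Measuring prices by hitting times

The scale and speed densities are

$$
\mathfrak s(x)=\exp\int_\theta^x\frac{2\mu(z-\theta)}{\sigma^2(z)}\,dz,\qquad \mathfrak m=\frac{2}{\sigma^2\mathfrak s}.
$$

Since $(1/\mathfrak s)'=\mu(\theta-x)\mathfrak m$, we have

$$
\mu(\theta-x)\int_a^x\mathfrak m(z)\,dz\le\frac1{\mathfrak s(x)},\qquad x<\theta,\tag{2.3}
$$

and symmetrically above $\theta$. Hence $\mathfrak m$ is integrable. As the endpoints are not reached, Feller's test shows that $\mathfrak s$ is integrable at neither of them. Thus $X$ is positive recurrent. Define

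$$
\Phi_+(x)=\int_\theta^x\mathfrak s(y)\int_a^y\mathfrak m(z)\,dz\,dy,\qquad
\Phi_-(x)=\int_x^\theta\mathfrak s(y)\int_y^b\mathfrak m(z)\,dz\,dy.
$$

Then $\mathbb L_X\Phi_i=1$ for $i=\pm$. If $i(x-\theta)>0$, then $\Phi_i(x)$ is the mean passage time from $\theta$ to $x$. Otherwise $-\Phi_i(x)$ is the mean passage time from $x$ to $\theta$.

For $y\ge0$, define $Q_i(y)\ge0$ by $\Phi_i(\theta+iQ_i(y))=y$. Since $\Phi_i$ is convex where it is positive, $Q_i$ is increasing and concave. Moreover,

$$
i(x-\theta)\le Q_i\big(\Phi_i(x)^+\big).\tag{2.4}
$$

Let $D_t=\inf\{u\ge t:X_u=\theta\}$. The letter $C$ denotes constants that may change from line to line.

**Lemma 2.1.** *There are $C,\gamma>0$ such that, for all $x\in\mathcal I$, $t\ge0$ and stopping times $\zeta\le D_t$,*

$$
\Phi_i(x)^-+\mathsf E_x|X_t|\le C(1+|x|),\tag{2.5}
$$

$$
\mathsf E_x[1+|X_t|\,;D_0>t]\le C(1+|x|)e^{-\gamma t},\tag{2.6}
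$$

$$
\mathsf E_x[\Phi_i(X_\zeta)^+]\le t+\Phi_i(x)+C(1+|x|).\tag{2.7}
$$

*For each fixed $h>0$, with $o(1)$ independent of $x$,*

$$
\mathsf E_x\big[1\wedge\big(\Phi_i(X_{Nh})^+/N\big)\big]\le o(1)(1+|x|).\tag{2.8}
$$

*Proof.* By (2.3), $\Phi_i'$ is bounded on $\{\Phi_i\le0\}$, so $\mathsf E_xD_0\le C|x-\theta|$. A smooth $F\ge0$ that equals $|x-\theta|$ outside a compact neighborhood of $\theta$ satisfies $\mathbb L_XF\le C-\mu F$. These two facts give (2.5).

Away from $\theta$, the function $F(x)=1+\mathsf E_xD_0+|x-\theta|$ satisfies $\mathbb L_XF=-1-\mu|x-\theta|\le-\gamma F$ for some $\gamma>0$. This gives (2.6).

For a localizing sequence $\zeta_n\uparrow\zeta$, we have $\mathsf E_x\Phi_i(X_{\zeta_n})=\Phi_i(x)+\mathsf E_x\zeta_n$. Also $\mathsf E_x[\Phi_i(X_{\zeta_n})^-]\le\mathsf E_x[D_t-\zeta_n]$, because $X$ returns to $\theta$ by time $D_t$. Add these relations, use $\mathsf E_xD_t\le t+C(1+|x|)$, and apply Fatou's lemma to get (2.7).

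Finally, positive recurrence makes the laws of $X_u$, $u\ge0$, tight in $\mathcal I$ under $\mathsf P_\theta$. Together with (2.6) and the strong Markov property at $D_0$, this proves (2.8). ∎

By (2.4), (2.7) and Jensen's inequality, for fixed $x$ and $h$,

$$
\sup_{\zeta\le Nh}\mathsf E_x|X_\zeta-\theta|\le Q_+(Nh+C)+Q_-(Nh+C)=O(N).\tag{2.9}
$$

### 2.3. Tail conditions

Put $u_\xi(y)=(y^\xi-1)/\xi$, with $u_0=\log$. We say that side $i$ has *index* $\xi<1$ and *scale* $\alpha_N>0$ if

$$
u_N^i(y):=\frac{Q_i(Ny)-Q_i(N)}{\alpha_N}\longrightarrow u_\xi(y),\qquad y>0.\tag{2.10}
$$

Index $0$ is the Gumbel case. Our main condition is the following.

**(G)** *Both sides have index $0$ with the same scale $\alpha_N$.*

We use a standard fact (de Haan and Ferreira, 2006, Theorem B.2.1). Suppose that $f$ is measurable, $\alpha_N>0$, and $(f(Ny)-f(N))/\alpha_N$ converges for all $y>0$ to a finite nonconstant limit. Then the limit is a multiple of some $u_\xi$, and $\alpha_N$ is asymptotic to a regularly varying function of index $\xi$.

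We write $\epsilon_N$ for any quantity that is $O(N^{-p})$ for every $p$. Thus $\epsilon_N=o(\alpha_N)$ for any such scale. Under (G) we have $\alpha_N=o(N)$, so $Q_i'(y)\to0$ as $y\to\infty$ and the bound (2.9) is $o(N)$.

**Proposition 2.2.** *Let $\omega(x)=\sigma^2(x)/(2\mu(x-\theta))$. If $\omega$ is $C^1$ near the endpoint on side $i$ and $\omega'\to\lambda\in(-1,\infty)$ there, then that side has index $\xi=\lambda/(1+\lambda)$ and scale $|\omega(\theta+iQ_i(N))|/(1+\lambda)$.*

*Proof.* By reflection, take $i=+$. Let $\Sigma(x)=\int_\theta^x\mathfrak s$. From $(\omega\mathfrak s)'=(1+\omega')\mathfrak s$ we get $\omega\mathfrak s\sim(1+\lambda)\Sigma$, so $d\log\mathfrak s/d\log\Sigma\to1-\xi$. With $K=\int_{\mathcal I}\mathfrak m$, we have $\Phi_+\sim K\Sigma$ and $\Phi_+'\sim K\mathfrak s$. Hence $Q_+'$ is regularly varying of index $\xi-1$. Integration gives (2.10) with $\alpha_N=NQ_+'(N)$. This is the value of $\Phi_+/\Phi_+'\sim\omega/(1+\lambda)$ at $\theta+Q_+(N)$. ∎

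For the four models of Kitapbayev and Leung (2018), the limits $\lambda$ are as follows.

| Model | $\sigma^2(x)$ | lower side | upper side |
|---|---|---|---|
| OU | $\sigma^2$ | $0$ | $0$ |
| CIR | $\sigma^2x$ | $-\frac{\sigma^2}{2\mu\theta}$ | $0$ |
| IGBM | $\sigma^2x^2$ | $0$ | $\frac{\sigma^2}{2\mu}$ |
| Jacobi | $\sigma^2(x-a)(b-x)$ | $-\frac{\sigma^2(b-a)}{2\mu(\theta-a)}$ | $-\frac{\sigma^2(b-a)}{2\mu(b-\theta)}$ |

For the CIR and Jacobi models we assume the strict Feller conditions, which say exactly that these entries exceed $-1$. Of the four models, only OU satisfies (G). By symmetry, (G) also holds for $\sigma(x)=\sigma(1+(x-\theta)^2)^p$ on $\mathbb R$ with any $p<1/2$.

## 3. Optimal timing of a single trade

We begin with the chance of reaching a distant level within a given time.

**Lemma 3.1.** *Fix $\eta>0$ and $y_\pm\in(0,\infty]$, and put $k=1/y_++1/y_-$. Let $\zeta$ be the first time at which $\Phi_i(X)\ge Ny_i$ for some $i$. Then*

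$$
\mathsf P_x(\zeta\le N\eta)\ge\frac{k\eta}{1+k\eta}-o(1)(1+|x|).
$$

*Proof.* We may assume $\zeta>0$. Denote the probability by $p$, and put $\Theta=\sum_i\Phi_i/(Ny_i)$. Since $\Phi_+$ and $\Phi_-$ have opposite signs, $\Theta(X)\le1$ up to time $\zeta$. The local martingale $\Theta(X_t)-kt/N$, stopped at $\zeta$, is bounded above and is therefore a submartingale. Hence

$$
\Theta(x)+k\eta(1-p)\le p+\mathsf E_x[1\wedge\Theta(X_{N\eta})^+].
$$

Now apply (2.5) and (2.8). ∎

### 3.1. Compulsory trade

Define

$$
v_i(S,x)=\sup_{\zeta\le S}\mathsf E_x[i(X_\zeta-\theta)],\qquad v_i(S)=v_i(S,\theta).
$$

In this subsection we fix a side and omit the subscript $i$. The next lemma needs no tail condition.

**Lemma 3.2.** *For all $S,H\ge0$,*

$$
0\le v(S)\le Q(S+C),\qquad v(S,x)\le v(S)+(i(x-\theta))^+,\tag{3.1}
$$

$$
v(S+H)\le v(S)+(H+C)\sup_{z>0}\frac{(Q(z)-v(S))^+}{z}.\tag{3.2}
$$

*For $S=O(N)$ and fixed $h,\eta,y>0$,*

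$$
v(S+\sqrt N,x)\ge v(S)-\epsilon_N(1+|x|),\tag{3.3}
$$

$$
v\big(N(h+\eta)+\sqrt N\big)\ge v(Nh)+\Big(\frac{\eta}{\eta+y}-o(1)\Big)\big(Q(Ny)-v(Nh)\big)^+-\epsilon_N.\tag{3.4}
$$

*Proof.* Take $i=+$. The first part of (3.1) follows from (2.4), (2.7) and Jensen's inequality. For the second part, split at $D_0$. Until then, $X-\theta$ is either nonpositive or a nonnegative supermartingale. Afterwards, the conditional expected reward is at most $v(S)$.

For (3.2), denote the supremum by $K$ and let $\zeta\le S+H$. On $\{\zeta>D_H\}$, the conditional expected reward at time $D_H$ is at most $v(S)$. On the complement, (2.4) gives $X_\zeta-\theta\le v(S)+K\Phi(X_{\zeta\wedge D_H})^+$. Apply (2.7).

For (3.3), wait for $X$ to reach $\theta$ and then act optimally. If this has not happened by time $\sqrt N$, stop. The loss is bounded by (2.6), since $v(S)=O(N)$.

For (3.4), we may assume $Q(Ny)>v(Nh)$. Sell if the level $\theta+Q(Ny)$ is reached by time $N\eta$, and otherwise continue as in (3.3). Lemma 3.1 and (2.5) give the claim. ∎

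To pass to the limit in (3.2), we use concavity.

**Lemma 3.3.** *Let $u_N$ be increasing concave functions on $[0,\infty)$ with $u_N(2)\ge0$. Suppose that $\limsup u_N\le u$ on $(0,\infty)$, where $u$ is continuous and nondecreasing, and $u(y)/y\to0$ as $y\to\infty$. Then, for each $\delta>0$ and all large $N$,*

$$
u_N(y)\le u(y\vee\delta)+\delta+\delta y,\qquad y\ge0.\tag{3.5}
$$

*If $w_N\to w\in\mathbb R$ with $w>u(0+)$, then*

$$
\limsup_N\,\sup_{y>0}\frac{(u_N(y)-w_N)^+}{y}\le\Psi_u(w):=\sup_{y>0}\frac{(u(y)-w)^+}{y}.\tag{3.6}
$$

*Proof.* On any fixed interval $[0,m]$, monotonicity and the continuity of $u$ give $u_N(y)\le u(y\vee\delta)+\delta$ for large $N$. Beyond $m$, the slope of $u_N$ is at most $u_N(m)/(m-2)$. This is eventually below $\delta$ if $m$ is large, which proves (3.5).

For (3.6), choose $y_0>0$ with $u(y_0)<w$. The numerator eventually vanishes on $(0,y_0]$. On $[y_0,\infty)$, use (3.5) and let $\delta\downarrow0$. ∎

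**Proposition 3.4.** *If the side has index $\xi$ and scale $\alpha_N$, then for every $h>0$,*

$$
\frac{v(Nh)-Q(N)}{\alpha_N}\longrightarrow w_\xi(h):=\frac{(1-\xi)^{1-\xi}h^\xi-1}{\xi},\qquad w_0(h):=\log h-1.
$$

*Proof.* Replacing $\alpha_N$ by $(Q(2N)-Q(N))/u_\xi(2)$, we may assume that it is continuous. Put $d_N=(Q(N)-v(N))^+/\alpha_N$. With $h=\eta=1$ and $y<1$, inequality (3.4) gives, for large $N$,

$$
Q(3N)-v(3N)\le Q(3N)-Q(Ny)+y\,(Q(N)-v(N))^++\epsilon_N.
$$

For small $y$ this yields $d_{3N}\le C+d_N/2$, so $d_N$ is bounded. With (3.1), it follows that the nondecreasing functions $h\mapsto(v(Nh)-Q(N))/\alpha_N$ are locally bounded on $(0,\infty)$. By Helly's theorem, it suffices to identify any pointwise subsequential limit $w$.

Write $u=u_\xi$. By (3.1) and (3.4),

$$
w\le u,\qquad w(h+\eta)-w(h)\ge\frac{\eta}{\eta+y}\,(u(y)-w(h)).
$$

We have $w>u(0+)$. This is automatic if $\xi\le0$. If $0<\xi<1$, it follows from $w(h+\eta)\ge u(y)-O(y)$ as $y\downarrow0$. Hence (3.2) and (3.6) give $w(h+\eta)-w(h)\le\eta\Psi_u(w(h))$. Thus $w$ is locally Lipschitz and $w'=\Psi_u(w)$.

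Define $y=y(h)$ by $w=u(y)-yu'(y)$, so that $\Psi_u(w)=u'(y)$. The equation becomes $y'=1/(1-\xi)$, and $w\le u$ forces $y(0+)=0$. Therefore $y=h/(1-\xi)$ and $w=w_\xi$. ∎

### 3.2. Optional trade

Assume (G), and put $U^i_N(x)=(i(x-\theta)-Q_i(N))/\alpha_N$. Fix $h>0$ and $f_+,f_-,w\in[-\infty,\infty)$. Suppose that the trader may make at most one trade during $[0,Nh]$. A trade on side $i$ pays $U^i_N(X)+f_i$, and not trading pays $w$. A reward of $-\infty$ means that the action is forbidden.

**Proposition 3.5.** *Let $\nu=(e^{f_+}+e^{f_-})/e$. For every real $w'<\log(e^w+\nu h)$, the trader can secure an expected reward of at least $w'-o(1)(1+|x|)$ from any initial price $x$.*

*Proof.* We may assume $\nu>0$. First let $w$ be finite. On a window of length $N\eta$, use the stopping time of Lemma 3.1 with $y_i=e^{w+1-f_i}$, so that $k=\nu e^{-w}$. Any trade then pays at least $u^i_N(y_i)+f_i=w+1+o(1)$. Up to an error $o(1)(1+|x|)$, the window thus raises $w$ by $k\eta/(1+k\eta)$. It therefore raises $e^w$ by at least $\nu\eta/(1+\nu\eta e^{-w})$.

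Divide $[0,Nh]$ into $n$ such windows, with $\eta=h/n$, and iterate backward in time. The windows start at deterministic times, so by (2.5) the errors sum to $o(1)(1+|x|)$. The total increase of $e^w$ is at least $\nu h/(1+\nu\eta e^{-w})$, which tends to $\nu h$ as $n\to\infty$.

If $w=-\infty$, reserve a final window of length $N\eta$ for a compulsory trade on a permitted side. By (3.3) and Proposition 3.4, this provides a finite fallback reward, with an error of the same form. Apply the first case to the remaining time and take $\eta$ small. ∎

## 4. Optimal round trip and the area law

We now let $r=r_N$ and $c=c_N$ depend on $N$. Put $\beta_N=Q_+(N)+Q_-(N)-2c_N$, and assume that

$$
Nr_N\to0,\qquad \frac{Nr_N\,(Q_i(N)+i\theta-c_N)}{\alpha_N}\to\rho_i\in\mathbb R,\qquad \kappa_N:=\frac{\beta_N}{\alpha_N}\to\kappa\in(-\infty,\infty].\tag{4.1}
$$

The *basic case* is $r=0$ with a fixed cost satisfying $2c<b-a$. Under (G) it has $\rho_\pm=0$ and $\kappa=\infty$. Indeed, for each $y>0$ we eventually have $Q_+(Ny)+Q_-(Ny)\ge2c$, so $\liminf\kappa_N\ge-2\log y$. A finite $\kappa$ describes costs that absorb almost all of the profit.

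Define the weight $g(s,t)=1_A(s,t)e^{-\rho_-s-\rho_+t}$. A round trip opened on side $i$ at time $s$ and closed at time $t\ge s$ has weight $g_i(s,t)$, where $g_-(s,t)=g(s,t)$ and $g_+(s,t)=g(t,s)$. Set

$$
R_i(s,t)=\int_t^\infty g_i(s,u)\,du,\qquad W_i(s)=R_i(s,s),\qquad M(s)=e^{2-\kappa}+\int_s^\infty(W_++W_-)(u)\,du.
$$

Choose $\bar T$ with $A\subset[0,\bar T]^2$. Given a strategy for $NA$, let $\iota^N$ be the side of the opening trade, with ties assigned to $-$. Let $\tau_1\le\tau_2$ be the opening and closing times, and record the two prices by

$$
Y^N_1=\Phi_{\iota^N}(X_{\tau_1})^+/N,\qquad Y^N_2=\Phi_{-\iota^N}(X_{\tau_2})^+/N.
$$

If there is no entry, set $\iota^N=0$, $\tau_1=\tau_2=N\bar T$ and $Y^N_1=Y^N_2=0$.

**Theorem 4.1.** *Assume (G) and (4.1). For every deadline rule $A$ and every initial price $x$,*

$$
V(NA)=\beta_N+\alpha_N\left[\log\Big(e^{2-\kappa}+\iint_Ae^{-\rho_-s-\rho_+t}\,ds\,dt\Big)-2+o(1)\right].\tag{4.2}
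$$

*For any strategies whose expected profits are within $o(\alpha_N)$ of $V(NA)$, the vector $(\iota^N,\tau_1/N,\tau_2/N,Y^N_1,Y^N_2)$ converges in law. Its limit $(\iota,t_1,t_2,Y_1,Y_2)$ satisfies*

$$
\mathsf P(\iota=0)=\frac{e^{2-\kappa}}{M(0)},\qquad \mathsf P(\iota=i,\,t_1\in ds,\,t_2\in dt)=\frac{g_i(s,t)}{M(0)}\,ds\,dt\quad(s\le t),\tag{4.3}
$$

*and, on $\{\iota\ne0\}$,*

$$
Y_1=\frac{M(t_1)}{W_\iota(t_1)},\qquad Y_2=\frac{R_\iota(t_1,t_2)}{g_\iota(t_1,t_2)}.\tag{4.4}
$$

We discuss the consequences before giving the proof. In the basic case,

$$
V(NA)=\beta_N+\alpha_N\big(\log|A|-2+o(1)\big),\tag{4.5}
$$

and $(\tau_-,\tau_+)/N$ becomes uniform on $A$. For the standard rules, the theorem gives the following.

| Rule | Area | $Y_1$, for entry at time $Ns$ |
|---|---|---|
| Long-short or short-long, deadlines $(T,T')$ | $TT'$ | $T-s$ |
| Chooser, deadlines $(T,T')$ | $2TT'$ | $2(T-s)$ |
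| Long-short, common deadline $H$ | $H^2/2$ | $(H-s)/2$ |
| Chooser, common deadline $H$ | $H^2$ | $H-s$ |

In all four cases, the trader asymptotically exits at the level whose mean hitting time from $\theta$ equals the time left. For a budget $T+T'=H$, the limit value is largest when $T=T'$. This split loses $\alpha_N\log2$ against the common deadline $H$, and the chooser option recovers exactly that amount.

Kitapbayev and Leung (2018, Figure 5) observe that the chooser option widens the waiting region. By (4.4), it moves the entry level outward by $\alpha_N(\log2+o(1))$. Nevertheless, the scaled entry time has the same uniform limit on $[0,T]$ with or without the option.

In the OU model, put $\varsigma=\sigma/\sqrt{2\mu}$ and $\ell=\log(\mu N)$. Then $\mu\Phi_+(\theta+\varsigma z)\sim\sqrt{2\pi}\,e^{z^2/2}/z$ as $z\to\infty$, so

$$
Q_\pm(N)=\varsigma\Big(\sqrt{2\ell}+\frac{\log(\ell/\pi)+o(1)}{2\sqrt{2\ell}}\Big),\qquad\alpha_N\sim\frac{\varsigma}{\sqrt{2\ell}}.
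$$

Substitution in (4.5) gives (1.1). For a fixed cost, (4.1) holds in this model whenever $2Nr_N\log N$ has a finite limit, and that limit is $\rho_\pm$.

*Proof of Theorem 4.1.*

**Step 1: normalization.** Put $f(s,t)=-\rho_-s-\rho_+t$ and $U^i=U^i_N(X_{\tau_i})$. The trade on side $i$ pays $e^{-r\tau_i}(Q_i(N)+i\theta-c+\alpha_NU^i)$. By (4.1), the expected profit, less $\beta_N$ and divided by $\alpha_N$, equals

$$
\mathsf E_x\Big[\sum_ie^{-r\tau_i}U^i+f(\tau_-/N,\tau_+/N)\,;\ \iota^N\ne0\Big]-\kappa_N\mathsf P_x(\iota^N=0)+o(1).\tag{4.6}
$$

By (2.7), $\mathsf E_xY^N_j\le C$ for all strategies. By (2.4) and (3.5), the positive parts of the $U^i$ therefore have bounded expectations. If (4.6) stays bounded below, with or without the factors $e^{-r\tau_i}$, then the $|U^i|$ have bounded expectations as well. Since these factors tend to $1$ uniformly, we may omit them from now on.

**Step 2: lower bound.** Divide scaled time into cells of length $\eta$. For cells $j<l$, consider the square of round trips opened on side $i$ in cell $j$ and closed in cell $l$. Let $f^i_{jl}$ be the minimum of $f$ on this square if the square lies in $A$, and $-\infty$ otherwise.

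Suppose that the trader has entered on side $i$ in cell $j$. Apply Proposition 3.5 backward over the later cells, permitting only side $-i$ and starting from $w=-\infty$. This secures any continuation reward below

$$
F^i_j=\log\Big(e^{-1}\eta\sum_{l>j}e^{f^i_{jl}}\Big).
$$

Now apply the proposition backward over the entry cells, with these continuation rewards as $f_\pm$ and starting from $w=-\kappa$. There are finitely many cells, and they start at deterministic times. By (2.5), the errors sum to $o(1)$. We obtain admissible strategies that secure in (4.6) any number below

$$
\log\Big(e^{-\kappa}+e^{-2}\eta^2\sum_i\sum_{j<l}e^{f^i_{jl}}\Big).
$$

Since $|\partial A|=0$, this expression tends to $\log M(0)-2$ as $\eta\downarrow0$.

**Step 3: limits of good strategies.** Take strategies within $o(\alpha_N)$ of optimal. The vectors in the theorem are tight, because $\mathsf E_xY_j^N\le C$. Let $(\iota,t_1,t_2,Y_1,Y_2)$ be any subsequential limit. As $A$ is closed, $g_\iota(t_1,t_2)>0$ on $\{\iota\ne0\}$.

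Bound the $U^i$ by (2.4) and (3.5), and note that the variables $\log(Y_j^N\vee\delta)$ are uniformly integrable. Letting $N\to\infty$ and then $\delta\downarrow0$, we see that the upper limit of (4.6) along the subsequence is at most

$$
J:=\mathsf E\big[\log\big(Y_1Y_2\,g_\iota(t_1,t_2)\big);\iota\ne0\big]-\kappa\,\mathsf P(\iota=0),
$$

where $\infty\cdot0=0$. Step 2 gives $J\ge\log M(0)-2$. In particular, $Y_1,Y_2>0$ on $\{\iota\ne0\}$, and $\mathsf P(\iota=0)=0$ if $\kappa=\infty$. The portmanteau theorem then yields

$$
\mathsf P_x(\iota^N\ne0,\ Y^N_1=0)\to0.\tag{4.7}
$$

**Step 4: two Wald-type inequalities.** We claim that, for all nonnegative Borel functions $k_\pm$ of one and two variables respectively,

$$
\mathsf E[k_\iota(t_1)Y_1;\iota\ne0]\le\mathsf E\int_0^{t_1}(k_++k_-)(u)\,du,\tag{4.8}
$$

$$
\mathsf E[k_\iota(t_1,t_2)Y_2;\iota\ne0]\le\mathsf E\Big[\int_{t_1}^{t_2}k_\iota(t_1,u)\,du\,;\iota\ne0\Big].\tag{4.9}
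$$

Both sides are integrals against finite measures, so it suffices to treat smooth functions.

Let $\psi$ be $C^2$, concave, nondecreasing and bounded above, with $\psi(y)=y$ for $y\le m$, where $m>0$. Put $Z_u=\psi(\Phi_i(X_{Nu})/N)$. Since $\mathbb L_X\Phi_i=1$, the drift of $Z$ is at most $1$. Let $k\ge0$ be smooth, and let $\zeta_1\le\zeta_2\le\bar T$ be scaled stopping times. Itô's formula gives

$$
\mathsf E_x[k(\zeta_2)Z_{\zeta_2}\mid\mathcal F_{N\zeta_1}]\le k(\zeta_1)Z_{\zeta_1}+\mathsf E_x\Big[\int_{\zeta_1}^{\zeta_2}\big(k(u)+k'(u)Z_u\big)\,du\,\Big|\,\mathcal F_{N\zeta_1}\Big].\tag{4.10}
$$

Localization is justified by (2.5) and the integrability of $\sup_{t\le N\bar T}|X_t|$. By (2.5) and (2.8), $\int_0^{\bar T}\mathsf E_x|Z_u|\,du\to0$. Also $\mathsf E_x[Z_{\zeta_2}^-]\to0$, because the bound (2.9) is $o(N)$.

For (4.8), take $\zeta_1=0$, $\zeta_2=\tau_1/N$ and $k=k_i$, and sum over $i$. Here $Z_0\to0$.

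For (4.9), take $\zeta_j=\tau_j/N$ and $k=k_{-i}(\zeta_1,\cdot)$, and integrate (4.10) over the event $\{\iota^N=-i\}\in\mathcal F_{\tau_1}$. On this event, $Y_1^N>0$ implies $Z_{\zeta_1}\le0$. By (4.7), the initial term therefore contributes at most $o(1)$.

In both cases, let $N\to\infty$ and then $m\to\infty$.

**Step 5: upper bound.** Applying (4.9) to $g_i(s,t)1_{\{W_i(s)=0\}}$ shows that $W_\iota(t_1)>0$ on $\{\iota\ne0\}$. We write $W,R,g$ for $W_\iota(t_1),R_\iota(t_1,t_2),g_\iota(t_1,t_2)$. For $\delta>0$, put

$$
z_1=\frac{WY_1}{M(t_1)+\delta},\qquad z_2=\frac{gY_2}{R+\delta W}.
$$

With the corresponding test functions, the integrals in (4.8) and (4.9) can be computed explicitly:

$$
\mathsf E[z_1;\iota\ne0]\le\mathsf E\log\frac{M(0)+\delta}{M(t_1)+\delta},\qquad
\mathsf E[z_2;\iota\ne0]\le\mathsf E\Big[\log\frac{(1+\delta)W}{R+\delta W};\iota\ne0\Big].
$$

Let $\phi(z)=z-1-\log z\ge0$. On $\{\iota\ne0\}$ we have the identity

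$$
\log(Y_1Y_2g)=\sum_{j=1}^2\big(z_j-1-\phi(z_j)\big)+\log(M(t_1)+\delta)+\log\frac{R+\delta W}{W}.
$$

On $\{\iota=0\}$ we have $-\kappa\le\log(M(t_1)+\delta)-2$. When we take expectations, the bounded logarithmic terms cancel, leaving

$$
J+\mathsf E[\phi(z_1)+\phi(z_2);\iota\ne0]\le\log(M(0)+\delta)+\log(1+\delta)-2.\tag{4.11}
$$

Letting $\delta\downarrow0$ gives $J=\log M(0)-2$, which proves (4.2).

**Step 6: the limit law.** By (4.11) and Fatou's lemma, the limits of $z_1$ and $z_2$ as $\delta\downarrow0$ equal $1$ almost surely on $\{\iota\ne0\}$. This is (4.4).

The derivation of (4.11) remains valid, for the same limit vector, if $g$ is replaced by $ge^{q\varphi}$, where $\varphi$ is a bounded Borel function and $q\in\mathbb R$. Let $(t_-,t_+)$ be the limiting purchase and sale times. Then

$$
J+q\,\mathsf E[\varphi(t_-,t_+);\iota\ne0]\le\log\Big(e^{2-\kappa}+\iint ge^{q\varphi}\Big)-2,
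$$

with equality at $q=0$. Differentiating there gives $\mathsf E[\varphi(t_-,t_+);\iota\ne0]=\iint g\varphi/M(0)$, which is (4.3). Hence all subsequential limits coincide. ∎

## 5. Beyond balanced Gumbel tails

In this section we work in the basic case: $r=0$, and $c$ is fixed with $2c<b-a$. We start the price at $X_0=\theta$. Condition (G) is no longer assumed.

### 5.1. Long-short strategy

We first show that entry and exit decouple. For fixed $T,T'>0$,

$$
v_-(NT)+v_+(NT'-\sqrt N)-\epsilon_N\le V(NA^1)+2c\le v_-(NT+2\sqrt N)+v_+(NT')+\epsilon_N.\tag{5.1}
$$

By the strong Markov property,

$$
V(NA^1)=\sup_{\tau\le NT}\mathsf E_\theta\big[(v_+(NT',X_\tau)+\theta-X_\tau-2c)^+\big].
$$

The lower bound follows by dropping the positive part and using (3.3) and (2.9).

For the upper bound, (3.1) and (3.4) imply $v_i(\infty)=Q_i(\infty)$. Since $Q_+(\infty)+Q_-(\infty)=b-a$,

$$
v_+(\sqrt N)+v_-(\sqrt N)\ge2c\qquad\text{for large }N.\tag{5.2}
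$$

By (3.1), (5.2) and (3.3), the reward for entering at $x$ is at most

$$
v_+(NT')-2c+\max\{\theta-x,\,v_-(\sqrt N)\}\le v_+(NT')-2c+v_-(2\sqrt N,x)+\epsilon_N(1+|x|).
$$

Since $\mathsf E_\theta v_-(2\sqrt N,X_\tau)\le v_-(NT+2\sqrt N)$, this and (2.9) prove (5.1). We can now state the converse of the area law.

**Theorem 5.1.** *In the basic case with $X_0=\theta$, the following are equivalent.*

1. *Condition (G) holds.*
2. *There are $\alpha_N>0$ and $\tilde\beta_N$ such that $(V(NA)-\tilde\beta_N)/\alpha_N\to\log|A|$ for every deadline rule $A$.*
3. *There are $\alpha_N>0$, $\tilde\beta_N$ and a continuous, strictly increasing $F:(0,\infty)\to\mathbb R$ such that $(V(NA^1_{T,T'})-\tilde\beta_N)/\alpha_N\to F(TT')$ for all $T,T'>0$.*

*Proof.* Theorem 4.1 shows that 1 implies 2, and 2 clearly implies 3.

Assume 3. Apply the fact quoted in Section 2.3 to the nondecreasing function $N\mapsto V(NA^1_{1,1})$. It gives $\epsilon_N=o(\alpha_N)$. By (5.1), monotonicity and the continuity of $F$,

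$$
\frac{v_-(NT)+v_+(NT')-2c-\tilde\beta_N}{\alpha_N}\longrightarrow F(TT').
$$

The left side is a function of $T$ plus a function of $T'$. Hence $F(TT')+F(1)=F(T)+F(T')$, and $F-F(1)$ is a positive multiple of the logarithm. After rescaling $\alpha_N$, we obtain

$$
\frac{v_i(Nh)-v_i(N)}{\alpha_N}\longrightarrow\log h,\qquad h>0,\quad i=\pm.\tag{5.3}
$$

It remains to recover the tails from the values. Fix a side and put $u_N(y)=(Q(Ny)-v(N))/\alpha_N$. By (3.1), $u_N(2)\ge0$ for large $N$. From (3.4) with $h=y$ and (5.3),

$$
\frac{\eta}{\eta+y}\big(\limsup u_N(y)-\log y\big)\le\log(1+\eta/y).
$$

Letting $\eta\downarrow0$ gives $\limsup u_N(y)\le1+\log y$.

Suppose that $u_N(y_0)\le1+\log y_0-2\delta$ along a subsequence, for some $y_0,\delta>0$. Put $h=y_0e^{-\delta}$. Let $u$ be the continuous function that equals $\min\{1+\log y,\,1+\log h-\delta\}$ on $(0,h]$, equals $1+\log y$ on $[y_0,\infty)$, and is linear in between. By monotonicity, $\limsup u_N\le u$ along the subsequence.

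We have $u(y)-\log h\le1+\log(y/h)\le y/h$. The first inequality is strict at $y=h$, and the second is strict everywhere else. The supremum defining $\Psi_u(\log h)$ is attained, so $\Psi_u(\log h)<1/h$. However, (3.2), (3.6) and (5.3) give

$$
\log(1+\eta/h)\le\eta\,\Psi_u(\log h)\qquad\text{for all }\eta>0,
$$

which is false for small $\eta$. Thus $u_N(y)\to1+\log y$ for all $y>0$ and both sides. Subtracting the value at $y=1$ gives (G). ∎

In particular, the area law fails for the CIR, IGBM and Jacobi models of Section 2.3.

### 5.2. Chooser strategy

When one tail dominates, only the time available for the trade on that side matters. The chooser can use both windows for that trade.

**Theorem 5.2.** *In the basic case with $X_0=\theta$, suppose that the upper side has index $\xi$ and scale $\alpha_N$, and that the lower side has some index and a scale that is $o(\alpha_N)$. Then*

$$
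\frac{V(NA^j)-\beta_N}{\alpha_N}\longrightarrow
\begin{cases}
w_\xi(T'),&j=1\ \ \text{(long-short)},\\
w_\xi(T),&j=2\ \ \text{(short-long)},\\
w_\xi(T+T'),&j=0\ \ \text{(chooser)}.
\end{cases}
$$

By Proposition 2.2, the theorem covers the IGBM model, where $\xi=\sigma^2/(2\mu+\sigma^2)$. Under the strict Feller conditions, it also covers the CIR model, where $\xi=0$ and $\alpha_N\to\sigma^2/(2\mu)$, and the Jacobi model with $\theta<(a+b)/2$. The case $\theta>(a+b)/2$ follows by reflection. When the upper tail dominates, a long-short trader should thus assign almost all of a large time budget to the exit window, whereas the chooser is asymptotically indifferent to the split.

*Proof.* Proposition 3.4 gives $v_-(Nh)=Q_-(N)+o(\alpha_N)$ for every $h>0$. The cases $j=1,2$ follow from that proposition, (5.1) and its mirror image.

Consider a chooser strategy. If it has not entered by time $NT$, add a purchase and a sale during $[NT,NT+2\sqrt N]$, each timed as in (3.3). By (5.2) and (2.5), this lowers the expected profit by at most $\epsilon_N$. Both trades now always occur by time $N(T+T')$, so

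$$
V(NA^0)+2c\le v_+(N(T+T'))+v_-(N(T+T'))+\epsilon_N.
$$

For the reverse bound, fix $0<\delta<T\wedge T'$. Sell at a time $\zeta$ that is optimal for $v_+(N(T+T'-\delta))$. Buy optimally within the window of length $N\delta$ that starts at $\zeta\wedge N(T-\delta)$. The earlier trade occurs by time $NT$, and the two trades are at most $NT'$ apart. The strategy is therefore admissible for $NA^0$. By (3.3) and (2.9),

$$
V(NA^0)+2c\ge v_+(N(T+T'-\delta))+v_-(N\delta/2)-\epsilon_N.
$$

Apply Proposition 3.4 to both bounds and let $\delta\downarrow0$. ∎
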